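# Exploring with Lagrangians in Few Batches: A Cubic Law for Bandits under Unknown Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

Lagrangian algorithms for pure exploration under unknown linear constraints revise their multipliers and their allocation after every pull. We ask how many revisions are needed. With $K$ arms, $d$ unknown constraints, Slater slack $\gamma$, and $R$ batches of pulls, we show that for small $r$ the minimax sample complexity of identifying an *$r$-optimal feasible policy* is

$$\tilde\Theta\left(\frac{1}{\gamma^2r^2}\Big(K+\log d+\frac{K\log d}{R^3}\Big)\right).$$

The hidden factors do not depend on $d$, and the lower bound has no logarithmic loss. Thus, about $\min\{K,\log d\}^{1/3}$ batches are necessary and sufficient to match fully sequential exploration. First, we derive the lower bound from a hidden chain of constraints. Second, we design LABEX, which attains it by planning each batch with reused samples and auditing them for overfitting. For agnostic multi-distribution learning with finite classes, our results reduce the number of rounds from $\tilde O(\sqrt K)$ to $\tilde O(K^{1/3})$. They also show that this is optimal for learners that output a mixture of hypotheses.

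## 1 Introduction

In pure exploration, an agent pulls the arms of a bandit in order to answer a question about their means. Pulls are often made in batches, because outcomes arrive late or because redesigning an experiment is expensive. For Best-Arm Identification (BAI), batching costs little: $O(\log^*K)$ batches attain the minimax sample complexity (Agarwal et al., 2017; Jin et al., 2019).

**Pure Exploration under Constraints.** Under linear constraints, the answer is a policy, i.e. a distribution over the arms (Carlsson et al., 2024). Das and Basu (2024) let the constraints be unknown and observed through noisy costs. Their algorithms, LATS and LAGEX, alternate between an allocation and a vector of Lagrange multipliers, and update both after each pull.

This alternation has a natural cause. The multipliers determine which arms are worth sampling, and sampling those arms reveals which constraints deserve a multiplier. It is not clear how long this dependence can continue, or whether it can be parallelised. Related work is discussed further in Appendix A.

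*Example.* Suppose that a treatment policy must satisfy $d=2^K$ safety constraints. A promising treatment may fail on a few constraints that become visible only after it is studied closely. These constraints call for a second treatment, which may have its own hidden failures. Up to logarithms and the factor $(\gamma r)^{-2}$, we show that one batch needs $K^2$ pulls, $K^{1/6}$ batches need $K^{3/2}$ pulls, and $K^{1/3}$ batches need $K$ pulls.

We study two questions:

> 1. *How many times must an agent revise its multipliers to explore efficiently under unknown constraints?*
> 2. *How many samples does it need when it is allowed fewer revisions?*

**Our Contributions** answer both, up to logarithmic factors.

1. *A lower bound for all batched algorithms.* Any $R$-batch algorithm needs $\Omega\big(K\log d/(R^3\gamma^2r^2)\big)$ pulls, even if the rewards and a safe arm are known (Section 3). Already for $d=K$, a budget of $O(K/(\gamma r)^2)$ pulls requires $\Omega((\log K)^{1/3})$ batches.

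2. *A matching algorithm.* LABEX (LAgrangian Batched EXplorer) attains the same trade-off, and returns multipliers along with the policy (Section 4).

3. *The round complexity of multi-distribution learning.* Haghtalab et al. (2025) obtain near-optimal sample complexity with $\tilde O(\sqrt K)$ rounds in the agnostic case, and prove round lower bounds in an abstract oracle model. For finite classes, we improve the exponent to $1/3$ and give a matching statistical lower bound.

## 2 Batched Exploration under Unknown Constraints

**Problem Formulation.** An instance has mean rewards $\mu\in\mathbb R^K$ and a constraint matrix $A\in\mathbb R^{d\times K}$, with $K,d\ge2$. A policy $\pi\in\Delta_K$ is feasible if $A\pi\le0$. We write $v^\star$ for the largest value of $\mu^\top\pi$ among feasible policies, and define

$$\Pi^r=\{\pi\in\Delta_K: A\pi\le 0,\ \mu^\top\pi\ge v^\star-r\},\qquad r\in(0,1].$$

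**Assumption 1.**

- (a) All entries of $\mu$ and $A$ lie in $[-1,1]$.
- (b) Pulls are independent, and identically distributed for each arm. A pull of arm $a$ returns $\mu_a$ and the $a$-th column of $A$, plus noise whose coordinates are centred and $1$-sub-Gaussian. The coordinates of one pull may be dependent.
- (c) For a known $\gamma\in(0,1/2]$, some policy $\pi^0$ satisfies $A\pi^0\le-\gamma\mathbf 1$.

**Definition 1 ($R$-batch algorithm).** In each of at most $R$ batches, the algorithm chooses how often to pull each arm, using only the earlier batches. It then recommends a policy $\hat\pi$. It is *$(1-\delta)$-correct* if $\mathbb P(\hat\pi\in\Pi^r)\ge1-\delta$ on every instance satisfying Assumption 1.

**Goal.** We aim to determine $T_R$, the smallest worst-case expected number of pulls of a $(1-\delta)$-correct $R$-batch algorithm.

### 2.1 The Lagrangian Game

A *sampled game* is a matrix $M\in[-1,1]^{d\times K}$, where pulling arm $a$ returns its $a$-th column with noise as in Assumption 1(b). We write

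$$\mathrm{val}(M)=\min_{\pi\in\Delta_K}\max_j(M\pi)_j,\qquad \mathrm{gap}(\pi,y)=\max_j(M\pi)_j-\min_a(M^\top y)_a .$$

**Lemma 1 (Lagrangian reduction).** *Let $M$ have the row $-\frac\gamma8\mu^\top$ and, for each row $A^i$ of $A$, the row $\frac12\big(A^i+\frac{\gamma r}4\mathbf 1^\top\big)-\frac\gamma8\mu^\top$. Then $M$ is a sampled game with $d+1$ rows, and one pull of the bandit simulates one pull of $M$. If $\max_j(M\pi)_j\le\mathrm{val}(M)+\gamma r/24$, then $\pi\in\Pi^r$.*

The proof is in Appendix B. The row player's strategy $y$ is a rescaled vector of Lagrange multipliers, so we call it the *multiplier*.

### 2.2 Connections to Prior Problems

**a. Known constraints.** If $A$ is known, one batch of $O(K\log(K/\delta)/r^2)$ pulls suffices for every $d$. The trade-off below is therefore caused by not knowing the constraints.

**b. Multi-distribution learning.** A learner samples from $K$ distributions and seeks a mixture of $d$ hypotheses with nearly minimal worst-case loss (Haghtalab et al., 2022). One sample reveals the loss of every hypothesis. This is a sampled game in which $M$ is the negative loss matrix and the answer is the multiplier.

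## 3 Lower Bound under Limited Adaptivity

> **Theorem 1 (Cubic lower bound).** There is a universal constant $c>0$ such that the following hold.
>
> *(a) Policies.* If $r\le1/8$, $\delta\le1/4$ and $R\le1/(128\gamma r)$, then
> $$T_R\ge\frac{c}{\gamma^2r^2}\Big(K+\log d+\frac{K\log d}{R^3}\Big).$$
>
> *(b) Multipliers.* Let $R^3\le c\min\{K,\log d\}$ and $R\le1/(64\varepsilon)$. Suppose that an $R$-batch algorithm returns, on every sampled game and with probability at least $3/4$, a multiplier $y$ with $\min_a(M^\top y)_a\ge\mathrm{val}(M)-\varepsilon$. Then it makes at least $cK\log d/(R^3\varepsilon^2)$ pulls in expectation on some game.

Both parts hold with bounded observations. The proof is in Appendix C.

**The hard instance.** Set

$$m=8R,\qquad h=\lfloor d^{1/m}\rfloor,\qquad k=\lfloor(K-1)/m\rfloor,\qquad \eta=16m\gamma r.$$

The constraints are the leaves $j\in[h]^m$ of a tree. Surplus constraints duplicate one leaf.

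Arm $0$ has reward $0$ and all costs equal to $-\gamma$. Every other arm has reward $1$. There are $m$ layers of $k$ arms, and any leftover arm has all costs equal to $\gamma$. We draw a leaf $v$ and one *special arm* $a_l$ in each layer $l$, uniformly and independently.

A pull in layer $l$ generates an independent sign $U_w\in\{\pm1\}$ for each node $w$ of depth $l-1$ or $l$. The observed cost on leaf $j$ is

$$\gamma+\tfrac12\big(U_{j_{\le l}}-U_{j_{\le l-1}}\big).$$

A sign has mean $\eta$ if the pulled arm is $a_l$, the node $w$ is a prefix of $v$, and $w$ has depth less than $m$. All other signs are fair.

For $l<m$, let *shell $l$* consist of the leaves whose longest common prefix with $v$ has length $l-1$. Let shell $m$ contain the remaining leaves. Arm $a_l$ has mean cost $\gamma-\eta/2$ on shell $l$, and all other mean costs outside arm $0$ equal $\gamma$. Hence a policy with reward $x=1-\pi_0$ is feasible if and only if

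$$\gamma(2x-1)\le\tfrac\eta2\min_l\pi_{a_l}.$$

Spreading the mass $x=\frac12+2r$ evenly over the special arms is feasible. Therefore,

$$\pi\in\Pi^r\implies\pi_{a_l}\ge\frac1{4m}\quad\text{for every }l. \tag{1}$$

**Implications.** The instance explains the exponent. Each special arm has weight of order $1/R$, so its signal $\eta$ is of order $R\gamma r$. Each signal is hidden among $h$ nodes, and $\log h$ is of order $(\log d)/R$. Finding a signal without knowing its location costs about $\log h/\eta^2$ pulls per arm, which is of order $\log d/(R^3\gamma^2r^2)$. With fewer pulls, the agent uncovers only a bounded number of layers per batch on average.

## 4 Algorithm Design

We design LABEX for a sampled game with accuracy $\varepsilon$ and $R\ge2$ batches. For a sufficiently large universal constant $C_0$, its parameters are

$$N=\min\{\lfloor R/2\rfloor,\lfloor K^{1/3}\rfloor\},\qquad L=4\log\frac{4K}{\varepsilon\delta},\qquad \Lambda=\max\{\log d,N^3\},\qquad B=\frac\Lambda N,$$

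$$\sigma=\frac{\varepsilon}{C_0L^{3/2}},\qquad b=\Big\lceil\frac{\Lambda}{N^4\sigma^2}\Big\rceil,\qquad n=Nb,\qquad \omega=3\sqrt L\,N\sigma,\qquad\bar\alpha=\frac6{N\varepsilon}.$$

A *fresh $s$-mean* of an arm is the average of $s$ new pulls. Products and exponentials of vectors in the updates are entrywise.

**Component 1: Look-ahead.** Each iteration solves a regularised empirical game around a centre $(x_t,y_t)$. The step size is limited so that only $O(L/N)$ of the policy's mass lies on arms whose weight rises sharply.

**Component 2: Stored estimates.** The look-ahead needs an $n$-mean of every arm. Drawing these anew in each iteration would cost an extra factor of $N$, so we store and reuse them.

**Component 3: Audit.** Reuse lets the multiplier overfit the stored noise. We therefore store each estimate $X_a$ together with an independent copy $X'_a$, which is used only for comparison. The comparison uses the seminorm

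$$\|z\|_y=\max\{|\langle\lambda,z\rangle|:\ \lambda\in\Delta_d,\ \mathrm{KL}(\lambda\|y)\le6B\}.$$

It covers every multiplier that the next look-ahead can reach from $y$.

**Algorithm 1: LABEX.** Start with uniform $x_1\in\Delta_K$ and $y_1\in\Delta_d$, and with no stored pairs. For $t=1,\dots,N$:

1. **Audit.** Delete each stored pair with $\|X_a-X'_a\|_{y_t}>2\omega$.

2. **First batch.** Put $u=x_t+\mathbf 1/K$ and $\nu_a=\lceil Ku_a\rceil$. For each arm, draw a fresh $b\nu_a$-mean $Z_a$. For each arm without a stored pair, draw and store two fresh $n$-means $(X_a,X'_a)$. Let the $a$-th column of $\hat M$ be $Z_a$ if $\nu_a\ge N$, and $X_a$ otherwise.

3. **Look-ahead.** For $\alpha\ge0$, consider the unique saddle point of
$$\min_{\pi\in\Delta_K}\max_{\lambda\in\Delta_d}\ \alpha\,\lambda^\top\big(Zx_t+\hat M(\pi-x_t)\big)+\frac{\mathrm{KL}(\pi\|x_t)}L-\frac{\mathrm{KL}(\lambda\|y_t)}\Lambda .$$
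Let $D(\alpha)=\mathrm{KL}(\pi\|x_t)/L+\mathrm{KL}(\lambda\|y_t)/\Lambda$ at that point. Take $\alpha_t=\bar\alpha$ if $D(\bar\alpha)\le6/N$. Otherwise, take $\alpha_t<\bar\alpha$ with $D(\alpha_t)=6/N$, which exists by continuity. Denote the saddle point by $(\pi_t,\lambda_t)$, and put $D_t=D(\alpha_t)$.

4. **Multiplier update.** Put $q=(\pi_t-2u)_+$ and $p=\pi_t-q$. Round the entries of $\alpha_tp$ and $\alpha_tq$ down to multiples of $\bar\alpha\sigma/K^2$, obtaining $\tilde p$ and $\tilde q$. Set $y_{t+1}\propto y_t\exp\big(\Lambda(Z\tilde p+\hat M\tilde q)\big)$. Delete the stored pair of every arm with $q_a>0$.

5. **Second batch.** Draw a fresh $b$-mean $Z'_a$ of each arm. Set $x_{t+1}\propto x_t\exp(-L\alpha_tZ'^\top\lambda_t)$.

**Recommendation.** Return the averages $\hat\pi$ of $\pi_t$ and $\hat y$ of $\lambda_t$, weighted by $\alpha_t$. Abort before any batch that would exceed the budget in Theorem 2.

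For $R=1$, we instead pull each arm $O(\log(Kd/\delta)/\varepsilon^2)$ times and solve the empirical game.

> **Theorem 2 (Upper bound of LABEX).** Let $\varepsilon,\delta\le1/2$ and $R\le\varepsilon^{-2}$. For a universal constant $C$, LABEX uses at most $R$ batches and at most
> $$\frac{CL^4}{\varepsilon^2}\Big(K+\log d+\frac{K\log d}{R^3}\Big)$$
> pulls. With probability at least $1-\delta$, it returns a pair with $\mathrm{gap}(\hat\pi,\hat y)\le\varepsilon$.

The proof is in Appendix D. Taking $\varepsilon=\gamma r/24$ and applying Lemma 1 gives our main result.

> **Corollary 1 (Sample–batch trade-off).** Under the conditions of Theorem 1(a),
> $$c\ \le\ \frac{\gamma^2r^2\,T_R}{K+\log d+K\log d/R^3}\ \le\ C\log^4\frac{K}{\gamma r\delta}.$$

**Implications.** Write $\rho=\min\{K,\log d\}^{1/3}$, and let $\gamma r\le1/(128\rho)$.

*(a) Number of batches.* With $\lceil\rho\rceil$ batches, $\tilde O((K+\log d)/(\gamma r)^2)$ pulls suffice. Conversely, an algorithm that uses at most $P\ge1$ times $(K+\log d)/(\gamma r)^2$ pulls needs $\Omega(\rho/P^{1/3})$ batches.

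*(b) Multi-distribution learning.* Take $\log d\ge K$ and $\varepsilon\le K^{-1/3}$. By Theorems 1(b) and 2, $\tilde\Theta(K^{1/3})$ rounds are necessary and sufficient to learn a mixture of hypotheses from $\tilde O((K+\log d)/\varepsilon^2)$ samples.

*(c) Polynomially many constraints.* The lower bound remains informative here, because sequential exploration needs no logarithmic overhead.

**Proposition 1.** *If all observations lie in $[-2,2]$, a fully sequential algorithm is $3/4$-correct with $O((K+\log d)/(\gamma r)^2)$ pulls.*

The proof is in Appendix E. For $d=K$, matching this rate within a constant factor takes $\Omega((\log K)^{1/3})$ batches, compared with $O(\log^*K)$ for BAI.

## 5 Discussion & Future Work

Alternating between allocations and multipliers cannot be fully parallelised. Its statistical cost decays as the cube of the number of batches, until the sequential rate is reached.

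Our results are theoretical, and three gaps remain. First, the factor $L^4$ leaves the exact number of batches undetermined when $d$ is polynomial in $K$. Second, the hard instance has dependent cost noise, and independent coordinates may permit a faster decay. Third, the lower bound needs $R\gamma r$ to be small, and coarse tolerances may allow fewer batches.

## Appendix A: Extended Related Work

**Unknown constraints.** Das et al. (2027) derive instance-dependent lower bounds for identifying an $r$-optimal feasible policy. Their sequential algorithm is asymptotically optimal for Gaussian bandits, up to a discretisation of the answers. Tang et al. (2024) identify the optimal support under a fixed budget. Neither work studies the trade-off between samples and batches.

**Limited adaptivity.** Tuynman and Degenne (2025) study the instance-dependent batch complexity of pure exploration. The closest work to ours is Haghtalab et al. (2025). Their upper bound also covers infinite VC classes, which we do not treat.

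**Techniques.** The look-ahead and correction follow mirror-prox (Nemirovski, 2004). Choosing the step size by the distance moved is due to Monteiro and Svaiter (2012), and Karmarkar et al. (2025) use related ideas for matrix games. The audit combines the holdout and description-length ideas of Dwork et al. (2015). Hidden chains are classical in parallel optimisation (Nemirovski, 1994), and second-moment bounds for hidden paths in trees appear in Arias-Castro et al. (2008).

## Appendix B: Lagrangian Reduction: Proof of Lemma 1

The bounds on the entries and the noise are immediate. Put $s=\gamma r/4$ and $w(\pi)=(\max_iA^i\pi+s)_+$, so that

$$2\max_j(M\pi)_j=w(\pi)-\tfrac\gamma4\mu^\top\pi .$$

Let $v_s$ be the best reward subject to $A\pi\le-s\mathbf 1$. Mixing an optimal policy with $\pi^0$ at weight $s/\gamma$ gives $v_s\ge v^\star-r/2$.

Now fix $\pi$ and write $w=w(\pi)$. Mixing $\pi$ with $\pi^0$ at weight $w/(w+\gamma-s)\le4w/(3\gamma)$ satisfies the tightened constraints. Hence $\mu^\top\pi\le v_s+8w/(3\gamma)$.

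If $\pi$ satisfies the hypothesis of the lemma, then

$$w-\tfrac\gamma4\mu^\top\pi\le-\tfrac\gamma4v_s+\tfrac{\gamma r}{12}.$$

The two bounds give $w\le\frac23w+\frac{\gamma r}{12}$. Thus $w\le s$, which means $A\pi\le0$. Since $w\ge0$, the display also gives $\mu^\top\pi\ge v_s-r/3\ge v^\star-r$. ∎

## Appendix C: Lower Bound: Proof of Theorem 1

Suppose that an algorithm succeeds with probability $3/4$ and makes at most $T/8$ pulls in expectation. Aborting it before it exceeds $T$ pulls leaves success probability at least $5/8$. It therefore suffices to show that every deterministic algorithm with budget $T$ succeeds with probability less than $5/8$ on a random instance. We let the algorithm see all the signs generated by its pulls.

In Steps 1–6, we assume $R^3\le c_1\min\{K,\log d\}$ for a small universal constant $c_1$. Set

$$n_*=\frac{\log h}{2\eta^2},\qquad G=mn_*,\qquad T=\frac{kG}{64},\qquad\kappa=2h^{-1/4}.$$

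Both $k$ and $\log h$ are at least of order $R^2/c_1$. Hence $m/k$ and $m^2\kappa$ can be made as small as we wish. Moreover, $T$ is of order $K\log d/(R\eta^2)$.

**Step 1: The frontier.** Let $n_a(t)$ be the number of pulls of arm $a$ in the first $t$ batches, and let $n^{(l)}(t)$ be the total in layer $l$. Define

$$w_l(t)=\max\{n_{a_l}(t),\,2n^{(l)}(t)/k\},\qquad w_{m+1}(t)=0,$$

$$S_t(i)=\sum_{l=1}^i\big(w_l(t)+w_{l+1}(t)\big)-in_*,\qquad 0\le i\le m.$$

Call $i$ *quiet at time $t$* if $S_t(i')\le S_t(i)$ for all $i'>i$. Each $w_l$ is nondecreasing in time, so an index that is quiet at time $t$ was quiet at all earlier times.

Put $i_0=0$. Let $i_t$ be the smallest maximiser of $S_t$ on $\{\min(i_{t-1}+1,m),\dots,m\}$. Then $i_t$ is quiet at time $t$.

**Step 2: Signals beyond a quiet index are invisible.** Let $\mathbb P_i$ be the law obtained by making all signs of depth greater than $i$ fair. Let $F\in[0,1]$ be a function of the special arms and the first $t$ batches, which vanishes unless $i$ is quiet at time $t$. We claim that

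$$|\mathbb EF-\mathbb E_iF|\le\kappa. \tag{2}$$

Condition on the special arms and on $v_{\le i}$. Stop the experiment after batch $t$, or just before the first batch at which $i$ is not quiet, whichever comes first. This is a valid stopping rule, because the counts of a batch are chosen before its outcomes are seen. On the support of $F$, none of the first $t$ batches is lost.

For an extension $v$ of $v_{\le i}$, let $W_v$ be the likelihood ratio of the stopped experiment with respect to $\mathbb P_i$. It is the product of $1+\eta U$ over the observed signs of depth greater than $i$ that $v$ biases.

Suppose that $v$ and $v'$ agree up to depth exactly $i+s$. Signs of depth $l$ are biased only on arms $a_l$ and $a_{l+1}$. By quietness, $W_v$ and $W_{v'}$ therefore share at most $sn_*$ signs. Each shared sign contributes a factor $1+\eta^2$ to the conditional expectation of $W_vW_{v'}$, and each other sign contributes a factor $1$. Optional stopping gives

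$$\mathbb E_i[W_vW_{v'}]\le(1+\eta^2)^{sn_*}\le h^{s/2}. \tag{3}$$

Two independent uniform extensions agree on $s$ further symbols with probability $h^{-s}$. Hence the average $\bar W$ over extensions satisfies

$$\mathbb E_i(\bar W-1)^2\le\sum_{s\ge1}h^{-s/2}\le2h^{-1/2}.$$

Cauchy–Schwarz now proves (2).

**Step 3: Special arms beyond the frontier remain hidden.** Let $l\ge i+2$. We claim that, for every arm $a$,

$$\mathbb P_i\big(a_l=a\mid\text{first $t$ batches},\ i_t=i\big)\le2/k. \tag{4}$$

Under $\mathbb P_i$, the arm $a_l$ is independent of the observations and of the other special arms. Fix the latter two. Call an arm of layer $l$ *low* if $n_a(t)\le2n^{(l)}(t)/k$. At least $k/2$ arms are low.

Suppose that $i_t=i$ for some value of $a_l$, and replace that value by a low arm. This does not increase $w_l(t)$, so $i$ remains quiet at time $t$ and at all earlier times. Thus, for both values of $a_l$, each maximisation defining $i_1,\dots,i_t$ can be restricted to indices at most $i$, by induction on time. On those indices, $S$ does not involve $w_l$. Hence $i_t=i$ still holds.

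The values of $a_l$ compatible with $i_t=i$ therefore form a set that is either empty or of size at least $k/2$. This proves (4).

**Step 4: The frontier moves slowly.** Let $\tau_t$ be the size of batch $t+1$. Let $H_t$ count the pulls in that batch of special arms $a_l$ with $l\ge i_t+2$, and put $H=\sum_{t=0}^{R-1}H_t$.

For each $i$, we apply (2), then (4), then (2) again. Since $2\tau_t/(kG)\le1$, this gives

$$\mathbb E\big[\mathbb 1\{i_t=i\}\min(H_t/G,1)\big]\le\mathbb E_i\Big[\mathbb 1\{i_t=i\}\frac{2\tau_t}{kG}\Big]+\kappa\le\mathbb E\Big[\mathbb 1\{i_t=i\}\frac{2\tau_t}{kG}\Big]+2\kappa .$$

Summing over $i$ and $t$ yields $\mathbb E\min(H/G,1)\le\frac1{32}+2R(m+1)\kappa$.

Whenever $i_{t-1}<m$, the definition of $i_t$ gives

$$(i_t-i_{t-1}-1)\,n_*\le\sum_{l=i_{t-1}+2}^{i_t}\big(w_l(t)+w_{l+1}(t)\big).$$

For every layer on the right, all pulls of its special arm up to time $t$ are counted in $H$. Each layer appears at most twice when we sum over $t$. Therefore,

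$$i_R\le R+\frac{2(H+2T/k)}{n_*}=\frac{3m}{16}+\frac{2mH}{G}.$$

If $H\le G/4$, then $i_R\le11m/16\le m-2$. Markov's inequality gives

$$\mathbb P(i_R>m-2)\le\tfrac18+m(m+1)\kappa. \tag{5}$$

**Step 5: The recommended policy.** At most $4m$ arms have $\hat\pi_a\ge1/(4m)$. By (1), a correct recommendation must include $a_m$ among them. Using (2) and (4) as in Step 4,

$$\mathbb P(\hat\pi\in\Pi^r,\ i_R\le m-2)\le\frac{8m}k+2m\kappa .$$

Together with (5), this bounds the success probability by $1/2$ when $c_1$ is small. Since $\eta=128R\gamma r$, we obtain the term $K\log d/(R^3\gamma^2r^2)$.

**Step 6: The recommended multiplier.** For part (b), modify the instance as follows:

- Give arm $0$ cost $\gamma$, and subtract $\gamma$ from all costs to obtain $M$.
- Take $\eta=8m\varepsilon$.
- Bias the signs of $a_m$ at the leaf $v$ as well.

Steps 1–4 are unchanged. The leaf $v$ now belongs to no shell, its row is zero, and $\mathrm{val}(M)=0$.

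A successful multiplier puts mass at most $2\varepsilon/\eta=1/(4m)$ on each shell. It therefore puts mass at least $3/4$ on $v$, after merging duplicate rows. Let $\hat v$ be its heaviest leaf. For $i<m$, inequality (3) gives

$$\mathbb P(\hat v=v,\ i_R=i)\le h^{-(m-i)}\,\mathbb E_i\max_{v'}W_{v'}\le h^{-(m-i)}\big(h^{m-i}h^{(m-i)/2}\big)^{1/2}\le\kappa,$$

where $v'$ ranges over the extensions of $v_{\le i}$. Summing over $i$ and using (5) proves part (b).

**Step 7: The remaining terms of part (a).** If $R^3>c_1\min\{K,\log d\}$, then $K\log d/R^3=O(K+\log d)$. It remains to prove the first two terms, which hold for any number of batches. Take $\eta=16\gamma r\le1/8$.

*The term $\log d$.* Give arm $1$ reward $1$ and costs $\gamma+U_j/2$, with independent signs $U_j$. Make every other arm a copy of arm $0$. Under the null, all signs are fair, and a correct policy has $\pi_1\ge1/2-r$. Under the alternative, one uniformly chosen sign has mean $\eta$, and a feasible policy has $\pi_1\le1/(2+8r)<1/2-r$.

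For $T=\log d/(100\eta^2)$, the $\chi^2$-divergence of the alternative from the null is at most $((1+\eta^2)^T-1)/d\le1/100$. The two cases cannot both be answered correctly with probability $5/8$.

*The term $K$.* For $K<17$, the previous bound suffices. Otherwise, use the hard instance with $m=1$. By (1), a correct policy has $\pi_{a_1}\ge1/4$.

If all signs were fair, this event would have probability at most $4/(K-1)\le1/4$. The KL divergence from that law to the true law is at most $\eta^2T/(K-1)$. By Pinsker's inequality, success probability $5/8$ requires $T=\Omega(K/\eta^2)$. ∎

## Appendix D: Upper Bound of LABEX: Proof of Theorem 2

The case $R=1$ follows from a union bound over the entries of $M$. For $R\ge2$, we analyse LABEX without aborting, and show that it respects the budget on the good event. The notation $\lesssim$ hides universal constants that do not depend on $C_0$.

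Since $N^3\le\min\{K,\Lambda\}$, the parameters satisfy

$$\frac1b\le N\sigma^2,\qquad\frac\Lambda{Kb}\le N\sigma^2,\qquad\frac Bn\le N^2\sigma^2,\qquad B\ge N^2. \tag{6}$$

In iteration $t$, write

$$\Xi_t=\hat M-M,\qquad\zeta_t=(Z-M)x_t,\qquad\chi_t=(Z'-M)^\top\lambda_t .$$

We generate each of $X_a,X'_a,Z_a,Z'_a$ in each iteration from its own independent stream of pulls. These streams are defined whether or not they are used.

**Step 1: Concentration.** If $z$ is sub-Gaussian with variance proxy $1/s$, then $\mathbb Ee^{sz^2/4}\le\sqrt2$.

Let $\xi\in\mathbb R^d$ have coordinates of this kind, and let $y$ be fixed. Jensen's inequality and the variational formula for KL give

$$\tfrac s4\|\xi\|_y^2\le6B+\log\sum_jy_je^{s\xi_j^2/4}.$$

Since $L\ge6$, Markov's inequality implies

$$\mathbb P\big(\|\xi\|_y^2>8LB/s\big)\le\sqrt2\,e^{-LB}. \tag{7}$$

For $s\ge n$, the threshold $8LB/s$ is at most $\omega^2$.

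We use three events.

**(E1)** *For every row $j$, we have $\sum(s\xi_j^2-4L)_+\le4(\Lambda+L)$.* The sum is over all the means drawn, where $s$ is the size of a mean and $\xi$ is its error.

There are at most $4KN$ means. Conditionally on the past, each satisfies $\mathbb E\exp((s\xi_j^2/4-L)_+)\le1+\sqrt2e^{-L}$. The product of these bounds is at most $2$. Markov's inequality and a union bound over $d\le e^\Lambda$ rows show that (E1) fails with probability at most $2e^{-L}$.

**(E2)** *For all $j$ and $t$, we have $\sum_{t'}\zeta_{t',j}^2\lesssim LN\sigma^2$ and $\|\zeta_t\|_{y_t}\lesssim\sqrt L\sigma$.*

Conditionally on the past, each coordinate of $\zeta_t$ has variance proxy $\sum_ax_{t,a}^2/(b\nu_a)\le1/(bK)$. The same exponential-moment argument gives $bK\sum_t\zeta_{t,j}^2\le4(\Lambda+L+N)$ for all $j$. The two claims follow from (6) and (7).

**(E3)** *For all $t$ and all $\pi\in\Delta_K$, we have $\|\chi_t\|_\infty\lesssim\sqrt{LN}\sigma$ and $\big|\sum_{t'}\alpha_{t'}\langle\chi_{t'},\pi_{t'}-\pi\rangle\big|\lesssim\bar\alpha N\sqrt L\sigma$.*

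The quantities $\alpha_t,\pi_t,\lambda_t$ are fixed before $Z'$ is drawn. Given them, the coordinates of $\chi_t$ are independent with variance proxy $1/b$. We apply sub-Gaussian and martingale tail bounds, with a union bound over the vertices of $\Delta_K$.

**Step 2: The audit is sound.** We show the following event.

**(E4)** *For all $t$ and $a$, the $a$-th column of $\Xi_t$ has $\|\cdot\|_{y_t}$-seminorm at most $3\omega$.*

If that column of $\hat M$ was drawn in iteration $t$, it averages at least $n$ pulls made after $y_t$ was fixed. Then (7) applies directly.

Otherwise, it belongs to a pair drawn in some iteration $t'<t$. Fix $a$, $t'$ and $t$. Consider a modified run in which this particular pair passes every audit automatically. The modified run never reads $X'_a$, so its multiplier $y_t$ is independent of $X'_a$. By (7), the error of $X'_a$ has seminorm at most $\omega$ for this multiplier, except with probability $\sqrt2e^{-LB}$.

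If the pair is still stored when the real audit $t$ begins, the two runs have the same $y_t$. If the pair passes that audit, the triangle inequality bounds the error of $X_a$ by $3\omega$. A union bound over $a,t',t$ proves (E4).

**Step 3: Few audits fail.** We show the following event.

**(E5)** *Each audit deletes $O(K/N)$ pairs.*

Define the *record* before iteration $t$ to consist of the vectors $\nu,\tilde p,\tilde q$ and the sets deleted in lines 1 and 4, for all earlier iterations. Because of the rounding, there are at most $e^{C_1LKN}$ possible records. Here $C_1$ depends only on $C_0$.

Fix a possible record. It prescribes a formula for $y_t$ in terms of the $Z$-streams and the estimates $X_a$ used with $\tilde q_a>0$. All such estimates were deleted in line 4. The pairs that the record lists as still stored are therefore independent of this formula and of each other.

Conditionally on the value of the formula, each of these pairs fails the audit with probability at most $3e^{-LB}$, by (7). Thus, at least $f$ of them fail with probability at most

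$$(3Ke^{-LB})^f\le e^{-fLB/2}.$$

Take $f=\lceil2(C_1+1)KN/B\rceil$, which is $O(K/N)$ by (6). A union bound over the records leaves failure probability at most $e^{-L}$ for each $t$.

Altogether, (E1)–(E5) fail with probability at most $20K^2e^{-L}\le\delta$. We assume from now on that they hold.

**Step 4: Geometry of one step.** Since $D_t\le6/N$, we have $\mathrm{KL}(\lambda_t\|y_t)\le6B$ and

$$\sum_a\big(\sqrt{\pi_{t,a}}-\sqrt{x_{t,a}}\big)^2\le\mathrm{KL}(\pi_t\|x_t)\le6L/N .$$

If $q_a>0$, then $\pi_{t,a}>2x_{t,a}+2/K$, and the $a$-th summand is at least $\pi_{t,a}/12$. Also, $p_a\le2u_a$, and $p_a$ lies between $x_{t,a}$ and $\pi_{t,a}$. Hence

$$\|q\|_1\lesssim\frac LN,\qquad|\{a:q_a>0\}|\lesssim\frac{KL}N,\qquad\sum_a\frac{(p_a-x_{t,a})^2}{u_a}\lesssim\frac LN. \tag{8}$$

The $a$-th columns of both $Z$ and $\hat M$ average at least $bKu_a$ pulls. For $E\in\{Z-M,\ \Xi_t\}$, (E1) and (6) therefore give

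$$\max_j\sum_au_aE_{ja}^2\le\frac{4LK+4(\Lambda+L)}{bK}\lesssim LN\sigma^2. \tag{9}$$

By Cauchy–Schwarz and (8),

$$\|E(p-x_t)\|_\infty\lesssim L\sigma. \tag{10}$$

Finally, (E1) gives $E_{ja}^2\lesssim(L+\Lambda)/b\lesssim LN^4\sigma^2\le K^2$. All entries of $Z$ and $\hat M$ are thus $O(K)$. Rounding changes $\alpha_t(Zp+\hat Mq)$ by $O(\bar\alpha\sigma)$ in sup norm.

**Step 5: Regret of the multiplier player.** Let $g_t=Zx_t+\hat M(\pi_t-x_t)$. The saddle point satisfies $\lambda_t\propto y_t\exp(\Lambda\alpha_tg_t)$. Hence, for every $y\in\Delta_d$,

$$\Lambda\alpha_t\langle g_t,y-\lambda_t\rangle=\mathrm{KL}(y\|y_t)-\mathrm{KL}(y\|\lambda_t)-\mathrm{KL}(\lambda_t\|y_t).$$

We have $Zp+\hat Mq-g_t=(Z-\hat M)(p-x_t)$. By (10) and the rounding bound, $\|\log(y_{t+1}/\lambda_t)\|_\infty\lesssim\Lambda\bar\alpha L\sigma$. We may therefore replace $\mathrm{KL}(y\|\lambda_t)$ by $\mathrm{KL}(y\|y_{t+1})$ at this cost. Telescoping gives

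$$\sum_t\alpha_t\langle g_t,y-\lambda_t\rangle\le1-\sum_t\frac{\mathrm{KL}(\lambda_t\|y_t)}\Lambda+O(\bar\alpha NL\sigma).$$

It remains to replace $g_t$ by $M\pi_t$. Writing $p_t,q_t$ for the vectors of iteration $t$,

$$g_t-M\pi_t=\zeta_t+\Xi_t(p_t-x_t)+\Xi_tq_t .$$

*Error against $\lambda_t$.* By (E2), (10), (E4) and (8),

$$|\langle g_t-M\pi_t,\lambda_t\rangle|\lesssim\sqrt L\sigma+L\sigma+\omega L/N\lesssim L^{3/2}\sigma .$$

*Error against $y$.* We bound each row $j$. By (E2) and Cauchy–Schwarz, $\sum_t|\zeta_{t,j}|\lesssim N\sqrt L\sigma$. By (10), the second term sums to $O(NL\sigma)$.

For the third term, the pairs $(t,a)$ with $q_{t,a}>0$ use distinct means, because of the deletion in line 4. Each of these means has size $s\ge n$, so its error satisfies

$$\sqrt n\,|\xi_j|\le2\sqrt L+(s\xi_j^2-4L)_+^{1/2}.$$

Cauchy–Schwarz, (E1), (8) and (6) now give

$$\sum_t|(\Xi_tq_t)_j|\lesssim\frac1{\sqrt n}\Big(\sqrt L\sum_t\|q_t\|_1+\sqrt{\Lambda+L}\,\Big(\sum_t\|q_t\|_1^2\Big)^{1/2}\Big)\lesssim L^{3/2}\sqrt{B/n}\le L^{3/2}N\sigma .$$

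Since $\bar\alpha NL^{3/2}\sigma=6/C_0$, we conclude that

$$\sum_t\alpha_t(y-\lambda_t)^\top M\pi_t\le1-\sum_t\frac{\mathrm{KL}(\lambda_t\|y_t)}\Lambda+O(1/C_0). \tag{11}$$

**Step 6: Regret of the policy player.** The update of $x_t$ gives, for every $\pi\in\Delta_K$,

$$L\alpha_t\langle Z'^\top\lambda_t,\pi_t-\pi\rangle=\mathrm{KL}(\pi\|x_t)-\mathrm{KL}(\pi\|x_{t+1})-\mathrm{KL}(\pi_t\|x_t)+\mathrm{KL}(\pi_t\|x_{t+1}).$$

The saddle point satisfies $\pi_t\propto x_t\exp(-L\alpha_t\hat M^\top\lambda_t)$. Hence $x_{t+1}\propto\pi_t\exp(-L\alpha_te_t)$, where $e_t=\chi_t-\Xi_t^\top\lambda_t$.

By (E3) and (E4), $\|e_t\|_\infty\lesssim\sqrt LN\sigma$. Thus $L\bar\alpha\|e_t\|_\infty\le1$ for large $C_0$. The inequality $e^{-z}\le1-z+z^2$ for $|z|\le1$ yields

$$\mathrm{KL}(\pi_t\|x_{t+1})\le L^2\bar\alpha^2\sum_a\pi_{t,a}e_{t,a}^2 .$$

We have $\pi_t\le2u+q_t$. Using (E3), Jensen's inequality with (9), and (E4) with (8),

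$$\sum_a\pi_{t,a}e_{t,a}^2\lesssim\|\chi_t\|_\infty^2+\max_j\sum_au_a\Xi_{t,ja}^2+\|q_t\|_1\omega^2\lesssim L^2N\sigma^2 .$$

Therefore $\sum_t\mathrm{KL}(\pi_t\|x_{t+1})/L\lesssim L^3\bar\alpha^2N^2\sigma^2=36/C_0^2$. We telescope, and use (E3) to replace $Z'$ by $M$. This gives

$$\sum_t\alpha_t\lambda_t^\top M(\pi_t-\pi)\le1-\sum_t\frac{\mathrm{KL}(\pi_t\|x_t)}L+O(1/C_0). \tag{12}$$

**Step 7: Duality gap and sample complexity.** Add (11) and (12), and take $C_0$ large. For all $\pi$ and $y$,

$$\sum_t\alpha_t\big(y^\top M\pi_t-\lambda_t^\top M\pi\big)\le3-\sum_tD_t. \tag{13}$$

At an equilibrium $(\pi,y)$ of $M$, the left side is nonnegative. Hence $\sum_tD_t\le3$, and at most $N/2$ iterations have $D_t=6/N$. All other iterations have $\alpha_t=\bar\alpha$, so $\sum_t\alpha_t\ge3/\varepsilon$. Maximising (13) over $\pi$ and $y$ gives $\mathrm{gap}(\hat\pi,\hat y)\le\varepsilon$.

The means $Z$ and $Z'$ cost at most $4Kb$ pulls per iteration. By (E5) and (8), the algorithm draws $O(KL)$ stored pairs in total. It therefore makes $O(KLn)$ pulls.

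Since $N\le\varepsilon^{-2}$, the ceiling in $b$ costs at most a factor of $2$. The total number of pulls is

$$O\Big(\frac{L^4K\Lambda}{N^3\varepsilon^2}\Big)=O\Big(\frac{L^4}{\varepsilon^2}\Big(K+\log d+\frac{K\log d}{R^3}\Big)\Big),$$

and the number of batches is $2N\le R$. ∎

## Appendix E: The Sequential Rate: Proof of Proposition 1

We use the standard construction of two no-regret players in the game of Lemma 1. Let $o_t$ be the bounded vector observed at step $t$. The multiplier $y_t$ is given by exponential weights on $o_1,\dots,o_{t-1}$, which has regret $O(\sqrt{T\log d})$.

The arm is chosen by INF with loss $\langle y_t,o_t\rangle$. For bounded losses, INF has expected regret $O(\sqrt{KT})$ against each fixed arm, even when the losses depend on the past (Audibert and Bubeck, 2010).

Let $\hat\pi$ be the empirical distribution of the pulls, and let $\pi^\star$ be optimal for $M$. The Azuma–Hoeffding inequality and the two regret bounds give

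$$\begin{aligned}T\,\mathbb E\max_j(M\hat\pi)_j&\le\mathbb E\sum_t\langle y_t,o_t\rangle+O\big(\sqrt{T\log d}\big)\\&\le\mathbb E\sum_ty_t^\top M\pi^\star+O\big(\sqrt{T(K+\log d)}\big).\end{aligned}$$

The last sum is at most $T\,\mathrm{val}(M)$. For $T=O((K+\log d)/(\gamma r)^2)$, the nonnegative excess $\max_j(M\hat\pi)_j-\mathrm{val}(M)$ therefore has mean at most $\gamma r/96$. Markov's inequality and Lemma 1 complete the proof. ∎
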